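# The Worst-Case Number of Landmarks for Hierarchical Distance Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical distance decomposition estimates the Minimum Action Distance by adding predictions of range at most $R$ along a chain of landmark states. We determine how many landmarks this requires in the worst directed environment with $n$ states, when the base model is exact up to range $R$. As $n/R\to\infty$, the answer is $(1+o(1))\,n\,(1-(R/n)^{1/R})$, which is $(1+o(1))(n/R)\ln(n/R)$ for $R\gg\ln n$. The answer is the same whether distances must be exact or only correct within a factor $(n/R)^{0.99}$. When $R$ exceeds every fixed power of $\ln(n/R)$, two actions per state suffice for the lower bound. We also show that answering almost all queries of horizon $TR$ takes $(1+o(1))(n/R)\ln T$ landmarks in the worst case, provided $T\to\infty$, $R\ge(\ln T)^{35}$ and $n\ge R\,T^{\ln T}$. Uniform sampling attains this second bound.

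## 1 Introduction

A learned model of the *Minimum Action Distance* (MAD) is often reliable only for nearby states. Steccanella et al. (2026) extend its range by selecting landmark states and chaining predictions of length at most $R$ through them. The number of landmarks governs the cost of their method: preprocessing is cubic in it, and every query evaluates the model against every landmark.

Their selection rule gives each state a landmark that is close in both directions. They show that cheaper one-sided rules can return infinite estimates, and they accept a larger landmark set in exchange. That set can be very large. In an environment without short cycles, the rule selects every state. This leaves open how much a better rule could save, and whether tolerating larger errors would save more.

We answer both questions in the worst case, including the leading constant. All results concern a locally exact model and estimates formed by chaining through states of the environment. We prove three things.

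1. **A sharp threshold.** About $(n/R)\ln(n/R)$ landmarks always suffice for exact distances. With any fixed smaller fraction of that number, there is a two-action environment in which every landmark set assigns an estimate $\Omega(n)$ to some pair at distance $R+1$. This requires large $n/R$, and $R$ at least a suitable power of $\ln(n/R)$ (Theorem 1).
2. **The cost of typical queries.** For almost all queries of horizon $TR$, the factor $\ln(n/R)$ becomes $\ln T$. Uniform sampling is then asymptotically optimal in the worst case, even against rules that know the query distribution, when $R\ge(\ln T)^{35}$ and $n\ge R\,T^{\ln T}$ (Theorem 2).
3. **A formula for every radius.** With no limit on the number of actions, we determine the worst-case count for all $R=o(n)$. For $R=o(\ln n)$, nearly every state must be kept (Theorem 3 and Corollary 1).

## 2 Related Work

**Graph search over learned distances.** Eysenbach et al. (2019) plan by searching a graph of observed states joined by short predicted distances. Steccanella et al. (2026) use such a graph to estimate the MAD, and bound its error under local accuracy and two-sided coverage. They do not bound the number of landmarks.

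**Hitting long paths.** A random set of $O((n/R)\log n)$ vertices meets a chosen shortest path between every pair at distance at least $R$ (Ullman and Yannakakis, 1991). Zwick's (2002) bridging sets build on this idea. VC-dimension arguments give $O((n/R)\log(n/R))$ for skip covers (Tao et al., 2011) and for gate-vertex sets (Ruan et al., 2011), which are the exact, undirected form of our problem. Our upper bounds combine these arguments with the standard method of sampling and then repairing (Alon, 1990).

**Lower-bound constructions.** The logarithm in the $\varepsilon$-net theorem is necessary for abstract set systems (Komlós et al., 1992). Balogh and Solymosi (2018) obtain geometric lower bounds by randomly thinning a structured system, and we also combine structure with random thinning. Pach and Tomon (2019) construct acyclic graphs with unique paths and small independent sets. Our base graph is a variant of the alternation product of Hesse (2003), with coordinates shared in the spirit of Lu et al. (2022). Bodwin and Hoppenworth (2023) show that sampling is optimal up to logarithmic factors for exact hopsets, where the resource is added edges.

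**Relation to this work.** A lower bound for hitting prescribed paths does not settle our problem, because the estimator may take any detour. We need paths that are as hard to hit as random sets and that have no short alternatives. The main new ingredient is a random system of bypasses that gives both properties with two actions per state. To our knowledge, neither the leading constant nor its independence of the permitted error was previously known.

## 3 Problem Setting

An *environment* is a strongly connected directed graph on $n$ states, whose edges are the possible transitions. It has *two actions* if every out-degree is at most two. The MAD $d^*$ is its shortest-path distance.

Fix an integer radius $R\ge1$, written $\kappa\delta$ by Steccanella et al. We assume that the base model $d_\theta$ equals $d^*$ whenever either is at most $R$. This is their local-accuracy assumption with $\varepsilon=0$.

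Any set $\mathcal C$ of states may serve as landmarks, and it may be chosen with full knowledge of the environment. A *route* from $s$ to $g$ is a sequence $s=x_0,x_1,\dots,x_h=g$ whose interior states are landmarks and whose hops satisfy $d_\theta(x_{i-1},x_i)\le R$. Define
$$d_{\mathcal C}(s,g)=\min_{\text{routes}}\ \sum_i d_\theta(x_{i-1},x_i).$$
Then $d_{\mathcal C}\ge d^*$. The set $\mathcal C$ has *stretch* at most $\alpha$ if $d_{\mathcal C}\le\alpha d^*$ on all pairs. Let $K_\alpha(n,R)$ be the least number such that every $n$-state environment has a landmark set of at most that size and stretch at most $\alpha$.

The estimator of Steccanella et al. returns either the cost of a route or the direct prediction $d_\theta(s,g)$. A locally exact model may predict $n$ on all pairs at distance more than $R$. With that model, our lower bounds apply to their estimator for every choice of landmarks, with or without truncated candidate sets. Our upper bounds concern $d_{\mathcal C}$.

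## 4 The Hard Environments

### 4.1 A Graph with Many Unique Paths

Take integers $t,m\ge2$ and $L\ge t$. The *base graph* has layers $0,\dots,L$, each a copy of
$$\mathbb Z_{Lm}^{\,t}\times\mathbb Z_{Lm^2}.$$
For each label $a\in\{0,\dots,m-1\}$, an edge joins $z$ in layer $i-1$ to $z+(a\,\mathbf e_{i\bmod t},\,a^2)$ in layer $i$. Here $\mathbf e_0,\dots,\mathbf e_{t-1}$ are the unit vectors.

A *line* is a path from layer $0$ to layer $L$ whose labels repeat with period $t$. We write
$$W=L^{t+1}m^{t+2},\qquad N=LW=(Lm)^{t+2},\qquad M=Wm^t$$
for the size of a layer, the number of vertices outside layer $0$, and the number of lines. There are $Nm$ edges.

### 4.2 Corridors and Bypasses

Fix an integer $u\ge15$, let $k$ be a large integer, and assume $R\ge k^{2u+5}$. Put
$$m=k^u,\qquad \rho=(1-1/k)^{k^2}\in[e^{-k-1},e^{-k}],\qquad \ell=\left\lceil\frac{R+2}{k^4-k^{7/2}}\right\rceil .$$
Let $t$ be the least integer with $\rho m^{t-1}\ge1$. Let $L=Bk^5$, where $B$ is either $1$ or $\lceil16k^4/\rho\rceil$. Then
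$$t\le\frac{k+1}{u\ln k}+2,\qquad \ln N=(t+2)\ln(Lm)=o(k^2). \tag{1}$$

Declare each base edge *slow* independently with probability $1/k$, and *fast* otherwise. The *maze* consists of the following directed paths:

- a *corridor* of $\ell+m$ states for each vertex outside layer $0$;
- a *gate* of $m$ states for each edge.

Say that $m$ given states *exit from* a vertex $v$ if they lead, one each, to the first states of the gates of the $m$ edges leaving $v$. Vertices in layer $L$ have no exits. Connect the paths as follows:

- The last $m$ states of the corridor of $v$ exit from $v$.
- For a slow edge into $v$, the last state of its gate leads to the first state of the corridor of $v$.
- For a fast edge into $v$, the $m$ states of its gate exit from $v$, bypassing the corridor.

The maze is acyclic and has out-degree at most two. Each line determines a *track*. The track starts at the first state of the line's first gate, passes through its gates and the corridors at the heads of its slow edges, and ends at a state with no successor.

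### 4.3 Closing the Environment

The maze has $N(\ell+m+m^2)$ states, of which at most $N(m+1)$ have no predecessor. The sum of these two quantities is
$$S=N\bigl(\ell+(m+1)^2\bigr)=(1+o(1))\,NR/k^4. \tag{2}$$

Take $J$ identical copies of the maze, with $Q=n-JS>0$. Arrange all remaining states in one directed *return path*. Every maze state without a successor leads to the start of this path. The final states of the path lead, one each, to the maze states without a predecessor.

The result is a strongly connected two-action environment on $n$ states. The first $Q$ states of the return path have no other exit. Hence **any walk that leaves a copy of the maze and comes back has length at least $Q$.**

## 5 Theoretical Analysis

Write $\Lambda=\ln(n/R)$. All proofs are in Appendix A.

**Proof idea.** At resolution $R$, an environment has roughly $(n/R)^2$ different shortest paths. Random landmarks of density $\lambda/R$ miss each with probability about $e^{-\lambda}$. At $\lambda\approx\Lambda$, only about $n/R$ missed paths remain, and these can be repaired individually.

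For the lower bound, deliberate placement must do no better. In the base graph a single layer meets every line, but the bypasses remove this weakness. A landmark in a gate meets few tracks. Landmarks of density $\lambda/R$ placed in corridors occupy about $\lambda k$ of every $k^5$ vertices on an average line. The track bypasses all of them with probability $(1-1/k)^{\lambda k}\approx e^{-\lambda}$, just as for random landmarks. There are $m$ independent coin flips per corridor, which gives enough concentration for a union bound over all placements.

### 5.1 The Threshold

**Theorem 1 (All queries).**

(i) *(Exact recovery.)* As $n/R\to\infty$, every environment has a set $\mathcal C$ with $d_{\mathcal C}=d^*$ and
$$|\mathcal C|\le\frac nR\bigl(\Lambda+4\ln\Lambda+O(1)\bigr).$$

(ii) *(Failure below the threshold.)* For every $\beta\in(0,1)$ there is a constant $c$ with the following property. If $n/R\ge c$ and $R\ge\Lambda^c$, there is a two-action environment on $n$ states in which every set with $|\mathcal C|\le\beta(n/R)\Lambda$ has a pair satisfying
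$$d^*(s,g)=R+1,\qquad d_{\mathcal C}(s,g)\ge\tfrac12(1-\beta)\,n .$$

Two elementary facts put this in context.

**Proposition 1 (Few landmarks).** Let $3\le R\le n$.

(i) Every environment has a set of at most $2n/R+1$ landmarks with stretch at most $2n/R$.

(ii) If $d^*$ is symmetric, $O(n/R)$ landmarks give stretch at most $5$.

Thus, in the range of Theorem 1(ii), the best worst-case stretch stays at $\Theta(n/R)$ as the budget grows from $2n/R+1$ to $\beta(n/R)\Lambda$. It then falls to $1$ at $(1+o(1))(n/R)\Lambda$. Proposition 1(ii) shows that this plateau requires asymmetry.

### 5.2 Typical Queries

**Theorem 2 (Queries of bounded horizon).** Let $T\to\infty$.

(i) *(Sampling suffices.)* Take any environment with $n\ge R$ and any distribution on pairs at distance at most $TR$. Sample states independently with probability $\min\{1,(\ln T+2\ln\ln T)/R\}$. With probability $1-o(1)$, the sample has size at most $(1+o(1))(n/R)\ln T$ and answers a $1-o(1)$ fraction of the queries exactly.

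(ii) *(No rule does better.)* Suppose $R\ge(\ln T)^{35}$ and $n\ge R\,T^{\ln T}$. There are a two-action environment on $n$ states and a distribution on pairs at distance at most $TR$ such that, for all $\beta\in(0,1)$ and all $\mathcal C$ with $|\mathcal C|\le\beta(n/R)\ln T$,
$$\Pr\bigl[d_{\mathcal C}(s,g)\ge n/\ln T\bigr]\ge1-\beta-o(1).$$

For example, with half the budget of uniform sampling, every rule fails on at least about half of these queries.

### 5.3 Short Radii

For small $R$, it is more informative to count the states that can be left out.

**Theorem 3 (Omitted states).** Let $R\to\infty$ with $R=n^{o(1)}$.

(i) Every environment has a set $\mathcal C$ with $d_{\mathcal C}=d^*$ that omits at least $n^{1-(1+o(1))/R}$ states.

(ii) Fix $\beta\in(0,1)$. For large $n$ there is an environment, with no bound on its number of actions, in which every $\mathcal C$ omitting at least $n^{1-\beta/R}$ states has a pair with $d^*(s,g)=R+1$ and $d_{\mathcal C}(s,g)\ge n^{1-o(1)}$.

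**Corollary 1 (Worst-case landmark count).** Fix $\eta\in(0,1)$. If $n/R\to\infty$ and $1\le\alpha\le(n/R)^{1-\eta}$, then
$$K_\alpha(n,R)=(1+o(1))\;n\left(1-(R/n)^{1/R}\right).$$

The two-sided rule uses $n$ landmarks in the worst case. By the corollary, this is asymptotically optimal for $R=o(\ln n)$. For $R\gg\ln n$ it can be improved by a factor $(1+o(1))R/\Lambda$, and by no more.

**Inexact models.** The lower bounds hold for every local error tolerance $\varepsilon$, since a locally exact model meets every tolerance. For an upper bound, choose landmarks that are exact at radius $R_0=\lfloor R-\varepsilon\rfloor\ge1$, and take an exact route with the fewest hops. Any two consecutive hops have total length more than $R_0$, and every hop is predicted to be at most $R$. The overestimate is therefore at most $\varepsilon(2d^*/R_0+1)$.

## 6 Conclusion

In the worst directed environment, a very coarse distance estimate requires asymptotically as many landmarks as an exact one. Further savings in the worst-case count must come from assumptions on the environment or from a different kind of estimator.

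These results are asymptotic, and they do not predict landmark counts on current benchmarks. They do not cover synthetic landmarks outside the state space. The sharp count for two-action environments with very short radii, such as $R=O(\ln n)$, is not settled here.

## References

- N. Alon. Transversal numbers of uniform hypergraphs. *Graphs and Combinatorics*, 1990.
- J. Balogh and J. Solymosi. On the number of points in general position in the plane. *Discrete Analysis*, 2018.
- G. Bodwin and G. Hoppenworth. Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier. *FOCS*, 2023.
- B. Eysenbach, R. Salakhutdinov and S. Levine. Search on the replay buffer. *NeurIPS*, 2019.
- D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
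- S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.
- J. Komlós, J. Pach and G. Woeginger. Almost tight bounds for $\varepsilon$-nets. *Discrete & Computational Geometry*, 1992.
- K. Lu, V. Vassilevska Williams, N. Wein and Z. Xu. Better lower bounds for shortcut sets and additive spanners via an improved alternation product. *SODA*, 2022.
- J. Pach and I. Tomon. Coloring Hasse diagrams and disjointness graphs of curves. arXiv:1908.08250, 2019.
- N. Ruan, R. Jin and Y. Huang. Distance preserving graph simplification. arXiv:1110.0517, 2011.
- L. Steccanella, J. B. Evans, A. Esterhuysen and A. Jonsson. Hierarchical distance decomposition for minimum-action-distance estimation. arXiv:2611.36430, 2026.
- Y. Tao, C. Sheng and J. Pei. On $k$-skip shortest paths. *SIGMOD*, 2011.
- J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 1991.
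- U. Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *Journal of the ACM*, 2002.

## Appendix A: Proofs

Besides standard tail bounds, we use two published results.

**The $\varepsilon$-net theorem** (Haussler and Welzl, 1987). For a set system of bounded VC-dimension on $n$ points and $1\le r\le n$, some set of $O((n/r)\ln(2n/r))$ points meets every member of size at least $r$.

**Janson's inequality** (Janson et al., 2000, Theorem 2.14). Form a random subset of a finite set by including elements independently. Let $I_i$ indicate that it contains a given nonempty set $E_i$, and put $Z=\sum_iI_i$ and $\mu=\mathbb EZ$. Let $\bar\Delta$ be the sum of $\mathbb E[I_iI_j]$ over ordered pairs with $E_i\cap E_j\ne\emptyset$, including $i=j$. Then $\Pr[Z\le\mu/2]\le\exp(-\mu^2/(8\bar\Delta))$.

Call a walk *supported* if every $R$ consecutive interior states include a landmark.

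**Lemma 1 (Routes are supported walks).** The value $d_{\mathcal C}(s,g)$ is the least length of a supported walk from $s$ to $g$.

*Proof.* Expanding each hop of a route into a shortest path gives a supported walk of the same cost. Conversely, cutting a supported walk at its interior landmarks gives pieces of at most $R$ transitions. Their endpoints form a route of no greater cost. ∎

**Lemma 2 (Unique paths).**

(a) Every subpath of a line is the only base path between its ends.

(b) A base path with $j$ edges, $0\le j\le t$, lies on exactly $m^{t-j}$ lines. Two distinct lines that meet have in common a single subpath with fewer than $t$ edges.

(c) Every subpath of a track is the only maze path between its ends.

*Proof.* (a) Let the subpath have labels $w_i$, and let another path with the same ends have labels $a_i$. Sums of labels are below $Lm$, and sums of their squares are below $Lm^2$. Equality of endpoints therefore gives the integer identities
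$$\sum_{i\equiv j\ (\mathrm{mod}\ t)}a_i=\sum_{i\equiv j\ (\mathrm{mod}\ t)}w_i\quad\text{for all }j,\qquad \sum_i a_i^2=\sum_i w_i^2 .$$
Since $w_i$ depends only on $i\bmod t$, the first identities imply $\sum a_iw_i=\sum w_i^2$. Thus $\sum(a_i-w_i)^2=0$.

(b) The path fixes $j$ of the $t$ repeating labels. Each choice of the others extends it to exactly one line. By (a), two lines agree between any two common vertices. If they share $t$ consecutive edges, they coincide.

(c) Consider a maze path between the ends of a track. The gates it enters form a base path between the ends of the line, so by (a) they are the gates of that line. The gate sequence and the final state determine the maze path. Hence the track is unique, and so are its subpaths. ∎

Divide the $L$ steps of the base graph into $B$ consecutive *blocks* of $k^5$ steps. A *segment* is the part of a line in one block, so there are $BM$ segments.

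A *pattern* is a pair $(X,Y)$, where $X$ is a set of vertices outside layer $0$ and $Y$ is a set of edges. A segment is *light* if it has no edge in $Y$ and at most $k^2$ edges with head in $X$. It *escapes* if it is light and all its edges with head in $X$ are fast. For a fixed pattern, lightness does not depend on which edges are slow.

**Lemma 3 (Light segments escape).** Fix a pattern and a family $\mathcal F$ of at least $M/(2k^2)$ light segments in one block. The probability that fewer than $\rho|\mathcal F|/2$ of them escape is at most
$$\varphi=\exp\!\left(-\frac{Wm}{80k^7}\right).$$

*Proof.* For each $P\in\mathcal F$, choose a set $E_P$ of exactly $k^2$ of its edges, including all those with head in $X$. Let $Z$ count the segments for which all of $E_P$ is fast. These segments escape, and $\mu=\mathbb EZ=\rho|\mathcal F|$.

By Lemma 2(b), at most $k^5m^{t-j}$ other segments share exactly $j$ edges with $P$, for $1\le j<t$, and none shares more. For such a segment $P'$, the probability that all of $E_P\cup E_{P'}$ is fast is at most $\rho^2(1-1/k)^{-j}\le2^j\rho^2$. Using $m\ge4$ and $\rho m^{t-1}\ge1$,
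$$\bar\Delta\le\mu\Bigl(1+\rho k^5\sum_{j\ge1}2^jm^{t-j}\Bigr)\le5\mu\rho k^5m^{t-1}.$$
Janson's inequality gives $\Pr[Z\le\mu/2]\le\exp\bigl(-|\mathcal F|/(40k^5m^{t-1})\bigr)\le\varphi$. ∎

For a set $\mathcal C$ of states of one maze, define its *load* as $\vartheta=k^3|\mathcal C|/N$. A *gap* is a run of $R+2$ consecutive states of a track that contains no landmark.

**Lemma 4 (One maze defeats all landmark sets).** For fixed $u$ and large $k$, the slow edges can be chosen so that the following holds for every $\mathcal C$.

(a) If $B=1$ and $\vartheta\le1-1/k$, some track has a gap.

(b) If $B=\lceil16k^4/\rho\rceil$, at least a fraction $1-\vartheta-3/k$ of the tracks have a gap.

*Proof.* We may assume $\vartheta\le1$, so $|\mathcal C|\le N$. Let $X$ and $Y$ be the vertices and edges whose corridors and gates meet $\mathcal C$. Then $|X|+|Y|\le|\mathcal C|$. The number of patterns of size at most $N$ is at most
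$$\sum_{i\le N}\binom{N(m+1)}{i}\le\bigl(e(m+1)\bigr)^N=\exp\bigl(O(N\ln k)\bigr). \tag{3}$$
Below we replace $\vartheta$ by the possibly smaller value $k^3(|X|+|Y|)/N$, which depends only on the pattern.

*Escaping segments give gaps.* By Chernoff's bound, a segment has fewer than $k^4-k^{7/2}$ slow edges with probability at most $e^{-k^3/2}$. By (1), there are $BM\le N^2=e^{o(k^2)}$ segments. So with probability $1-o(1)$, every segment has at least that many slow edges, and its part of the track has at least $R+2$ states.

If the segment escapes, this part contains no landmark. Indeed, its gates correspond to edges outside $Y$, and the corridors it enters correspond to vertices outside $X$.

*Counting light segments.* Each vertex of $X$ is the head of an edge in $m^t$ segments. Each edge of $Y$ lies in $m^{t-1}\le m^t/k^2$ segments. The number of segments that are not light is therefore at most
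$$(|X|+|Y|)\,m^t/k^2=\vartheta BM. \tag{4}$$

*Part (a).* By (4), at least $M/k$ segments are light. By Lemma 3, none of them escapes with probability at most
$$\varphi=\exp\bigl(-Nm/(80k^{12})\bigr)\le\exp(-Nk^3/80).$$
By (3), the union bound over patterns is $o(1)$.

*Part (b).* Fix a pattern. Call a line *good* if at least $B/k$ of its segments are light. By (4), the fraction of lines that are not good is at most $\vartheta/(1-1/k)\le\vartheta+2/k$.

Reveal the slow edges one block at a time. Let $\mathcal F_j$ consist of the light segments in block $j$ whose lines are good and have had no escaping segment so far. This family is determined before block $j$ is revealed.

Call block $j$ *active* if $|\mathcal F_j|\ge M/(2k^2)$. Call it *unlucky* if it is active and fewer than $\rho|\mathcal F_j|/2$ members of $\mathcal F_j$ escape. By Lemma 3, each block is unlucky with conditional probability at most $\varphi$.

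Suppose at least $M/k$ good lines have no escaping segment. Then $\sum_j|\mathcal F_j|\ge MB/k^2$. Inactive blocks contribute at most $MB/(2k^2)$ in total, and each active block contributes at most $M$. So at least $B/(2k^2)$ blocks are active.

In an active block that is not unlucky, at least $\rho M/(4k^2)$ lines have their first escaping segment. There can be at most $4k^2/\rho\le B/(4k^2)$ such blocks. Hence at least $B/(4k^2)$ blocks are unlucky. This has probability at most
$$2^B\varphi^{B/(4k^2)}=2^B\exp\!\left(-\frac{Nm}{320k^{14}}\right)\le2^Ne^{-Nk/320}.$$
By (3), the union bound over patterns is again $o(1)$. Outside this event, for every pattern, all but a fraction $\vartheta+3/k$ of the lines have an escaping segment. ∎

**Proof of Theorem 1.**

*(i)* Give the $i$-th transition weight $1+2^{-i}$, for $i=1,2,\dots$. Each ordered pair then has a unique minimum-weight path, which we call *canonical*. Canonical paths are shortest paths for $d^*$, and their subpaths are canonical. By Lemma 1, it suffices to meet every canonical path with $R$ states.

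A nonempty intersection of a canonical path with a set $U$ is determined by its first and last states. There are thus at most $|U|^2+1$ possible intersections. Since $5^2+1<2^5$, canonical paths have VC-dimension at most four.

Put $x=n/R$ and $r=\lceil R/\Lambda\rceil$. The $\varepsilon$-net theorem gives a set $A$ of size $O(x\Lambda^2)$ meeting every canonical path with $r$ states. Define the *core* of a canonical path with $R$ states as its subpath from its first to its last state in $A$. Each core has at least $R-2(r-1)\ge R(1-2/\Lambda)$ states, and there are at most $|A|^2$ cores.

Let $p=(\Lambda+4\ln\Lambda)/R$. If $p\ge1$, take all states. Otherwise, sample each state with probability $p$, and add one state from each missed core. The expected size is at most
$$np+O(x^2\Lambda^4)\,e^{-(\Lambda+4\ln\Lambda)(1-2/\Lambda)}=x\bigl(\Lambda+4\ln\Lambda+O(1)\bigr).$$

*(ii)* Put $\gamma=(1+\beta)/2$. Choose $\xi$ with $\beta/\gamma<\xi<1$, and then $u\ge15$ with $\xi(1+5/u)<1$. Take $k=\lfloor\xi\Lambda\rfloor$, $B=1$, and the maze of Lemma 4. The requirement $R\ge k^{2u+5}$ holds for $c\ge2u+5$. All estimates below are uniform in $R$ as $\Lambda\to\infty$.

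By (1),
$$\ln N=(t+2)(u+5)\ln k\le(1+5/u)k+O(\ln k),$$
which is below $\Lambda$ for large $\Lambda$. So $N\le n/R$, and (2) gives $S=o(n)$.

Close $J=\lfloor\gamma n/S\rfloor$ copies as in Section 4.3. Then $Q\ge(1-\beta)n/2$ and $JN=(\gamma+o(1))nk^4/R$. If $|\mathcal C|\le\beta(n/R)\Lambda$, the average load of a copy is at most
$$\frac{k^3|\mathcal C|}{JN}\le\frac{\beta}{\gamma\xi}+o(1)<1-\frac1k .$$

By Lemma 4(a), some copy has a gap. Let $s$ and $g$ be its ends. The gap has length $R+1<Q$ and is not supported. By Lemma 2(c), every other walk from $s$ to $g$ leaves the copy, and so has length at least $Q$. Hence $d^*(s,g)=R+1$, and Lemma 1 gives $d_{\mathcal C}(s,g)\ge Q$. ∎

**Proof of Proposition 1.**

*(i)* Fix a state $o$. Partition the states $v$ by $d^*(v,o)\bmod R$, and take a smallest of the $R$ classes. Do the same for $d^*(o,v)$, and add $o$. This gives at most $2n/R+1$ landmarks.

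A shortest path from $s$ to $o$ followed by one from $o$ to $g$ is supported, so $d_{\mathcal C}(s,g)<2n$. Pairs at distance at most $R$ are answered exactly.

*(ii)* This is the net argument of Steccanella et al. Put $\delta=\lfloor R/3\rfloor$, and take a maximal set with pairwise distances greater than $\delta$. Its balls of radius $\lfloor\delta/2\rfloor$ are disjoint and each contains at least $\delta/2$ states. The set therefore has size $O(n/R)$.

Cut a shortest path of length $d>R$ into $\lceil d/\delta\rceil$ pieces of length at most $\delta$. Route through a landmark within $\delta$ of each endpoint of a piece. All hops have length at most $3\delta\le R$, and the total is at most $d+2\delta\lceil d/\delta\rceil+2\delta\le5d$. ∎

**Proof of Theorem 2.**

*(i)* Let $p$ be the sampling probability. The case $p=1$ is immediate. Otherwise, fix a shortest path for a query. If it is not supported, then $R$ unsampled states directly follow either its start or a sampled state. This has probability at most
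$$(1+TRp)\,e^{-pR}=O(1/\ln T).$$
By Markov's inequality, the fraction of inexact queries is $o(1)$ with probability $1-o(1)$. Since $np\to\infty$, the sample size is $(1+o(1))np$ with probability $1-o(1)$.

*(ii)* Take $u=15$, $k=\lfloor\ln T-6\ln\ln T\rfloor$, $B=\lceil16k^4/\rho\rceil$, and the maze of Lemma 4. Then $R\ge k^{35}$. By (1), $N\le T^{\ln T}\le n/R$, so $S=o(n)$.

Close $J=\lfloor(1-1/\ln T)\,n/S\rfloor$ copies. Then $Q\ge n/\ln T$ and $JN=(1+o(1))nk^4/R$. A query is the pair of ends of a uniformly random track in a uniformly random copy. Its distance is at most
$$L(\ell+2m)=O(k^5e^kR)=O(TR/\ln T),$$
which is at most $TR$ for large $T$.

If $|\mathcal C|\le\beta(n/R)\ln T$, the average load is at most $\beta+o(1)$. Averaging Lemma 4(b) over the copies, the track has a gap with probability at least $1-\beta-o(1)$. Such a track is not supported, and every other walk between its ends has length at least $Q$. Lemma 1 completes the proof. ∎

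**Proof of Theorem 3.**

*(i)* Omit each state independently with probability $p=(nR)^{-1/(R-1)}$. There are at most $n^2$ canonical paths with $R$ states. Restore one state from each that was entirely omitted. The resulting landmarks are exact, and the expected number of omitted states is at least
$$np-n^2p^R=np(1-1/R)=n^{1-(1+o(1))/R}.$$

*(ii)* Put $p=n^{-\beta/R}$, $h=R+2$ and $D=\lceil h^2/p\rceil=n^{o(1)}$. Fix $t\ge2$ with $t/(t+3)>\beta$. Use the base graph of Section 4.1 with $m=\lfloor n^{1/(t+3)}\rfloor$ and $L=tD$. Let $V$ be the union of layers $t,2t,\dots,Dt$, so that
$$|V|=DW=n^{(t+2)/(t+3)+o(1)}.$$

Independently for each line, choose a uniformly random set of $h$ of its $D$ vertices in $V$. Join them in order by transitions, forming a *chain*. This defines a directed graph on $V$.

Each chain is the only path between its ends. Indeed, any such path expands to a base path, so by Lemma 2(a) its states lie on the chain's line. By Lemma 2(b), distinct lines share at most one vertex of $V$. Every transition of the path therefore belongs to the chain.

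Fix $I\subseteq V$ of density at least $(1-2/h)p$. By Lemma 2(b), the average of $|P\cap I|/D$ over lines $P$ equals this density. The chain of $P$ lies in $I$ with probability at least $\max\{0,(|P\cap I|-h)/D\}^h$. Since $h/D\le p/h$, convexity shows that the average of these probabilities is at least
$$\bigl((1-3/h)p\bigr)^h=n^{-\beta-o(1)}.$$
So $I$ contains no chain with probability at most $\exp(-Wm^tn^{-\beta-o(1)})$. This is less than $2^{-DW}$, by the choice of $t$. We can therefore fix the chains so that every such $I$ contains one.

Take as many copies of this graph as possible while leaving at least $pn/h$ states unused. Since $|V|\le pn/h$ for large $n$, at most $2pn/h$ states remain. Arrange them in a return path. Every state of every copy leads to its start, and its end leads to every state of every copy.

If $\mathcal C$ omits at least $pn$ states, it omits at least a fraction $(1-2/h)p$ of some copy. It therefore misses an entire chain. The ends of that chain are at distance $R+1$, while every supported walk between them traverses the return path. Their estimate is at least $pn/h=n^{1-o(1)}$. ∎

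**Proof of Corollary 1.** The claimed value is $nf(\Lambda/R)$, where $f(y)=1-e^{-y}$. By passing to subsequences, it suffices to treat three cases.

- **$R\ge n^a$ for a fixed $a>0$.** Here $nf(\Lambda/R)\sim(n/R)\Lambda$. Theorem 1 applies for every fixed $\beta<1$, and the stretch $\Omega(n/R)$ in part (ii) exceeds $\alpha$.
- **$R\to\infty$ and $R=n^{o(1)}$.** Put $y=(\ln n)/R\sim\Lambda/R$. The stretch $n^{1-o(1)}$ in Theorem 3(ii) exceeds $\alpha$, so $nf(\beta y)\le K_\alpha\le nf((1+o(1))y)$ for every fixed $\beta<1$. Concavity gives $f(\lambda y)\ge\lambda f(y)$ for $0\le\lambda\le1$ and $f(\lambda y)\le\lambda f(y)$ for $\lambda\ge1$. The claim follows.
- **$R$ bounded.** Decreasing the radius cannot decrease $d_{\mathcal C}$. The previous case, with $\eta/2$ in place of $\eta$, gives $K_\alpha(n,R)\ge K_\alpha(n,\lfloor\sqrt{\ln n}\rfloor)=(1-o(1))n$. Also $K_\alpha\le n$ and $f(\Lambda/R)\to1$. ∎
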